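# Minimizing the Maximum Error of $(k,e)$-Anonymous Partitions in $O(n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table with a numerical sensitive attribute can be published by dividing its records into groups and permuting the sensitive values inside each group. Under $(k,e)$-anonymity, every group must have at least $k$ distinct values and a range of at least $e$. Wide groups make query answers imprecise, so one wants to minimize the largest range or the sum of the ranges. For $n$ records, Koudas, Srivastava, Yu and Zhang minimize the sum in $O(n^2)$ time. The largest range is harder because optimal groups may interleave. For it they give an $O(n^6)$ exact algorithm and an $O(n^2)$ 2-approximation.

We minimize the largest range exactly in $O(n\log n)$ time and $O(n)$ space on a real RAM, for all $k$ and $e$ and with repeated values allowed. The main step is a test, linear in time on sorted input, of whether a given bound on the range can be met. On sorted input we also obtain a $(1+\varepsilon)$-approximation in $O(n\log(1/\varepsilon))$ time for $0<\varepsilon\le 1/2$, and we minimize the sum exactly in $O(n)$ time. On unsorted input, for every fixed $k\ge2$, algebraic computation trees need $\Omega(n\log n)$ steps for either objective, even for a constant-factor approximation.

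## 1. INTRODUCTION

A publisher of microdata has to hide the sensitive value of each individual while keeping the table useful for analysis. The models of $k$-anonymity [13] and $\ell$-diversity [9] hide an individual in a group of records. For a numerical attribute such as salary, a group of different but nearly equal values hides very little. Koudas et al. [7] therefore introduced $(k,e)$-anonymity, which asks each group for $k$ distinct values and a range of at least $e$. Their scheme permutes the sensitive values within groups and answers aggregate queries with deterministic bounds.

The quality of these bounds depends on the partition. The range of a group is the worst error of a point query on that group, and [7] studies two objectives: the *sum-of-error* and the *max-of-error*. For the first, the groups can be taken to be consecutive in sorted order, and Theorem 3 of [7] gives an algorithm with $O(n^2)$ time and space. For the second, consecutive groups do not suffice, and the exact algorithm of [7] takes $O(n^6)$ time. The practical alternative offered there is the best non-overlapping partition. It takes $O(n^2)$ time and, by Theorem 4 of [7], is within a factor of 2 of the optimum. We know of no later improvement to these worst-case bounds.

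In this paper we show that the exact max-of-error optimum can be computed within the time bound of comparison sorting. Let $d\le n$ be the number of distinct values. Our contributions are as follows.

- Given the distinct values in order, with their multiplicities, we decide in $O(d)$ time whether some $(k,e)$-anonymous partition has all errors at most a given bound (Theorem 1).

- We solve the minimum max-of-error problem exactly in $O(n+d\log d)$ time on sorted input, and hence in $O(n\log n)$ time on any input (Theorem 2). This is our main result. It replaces both the $O(n^6)$ algorithm and the $O(n^2)$ approximation.

- On sorted input, we approximate the same problem within $1+\varepsilon$ in $O(n+d\log(1/\varepsilon))$ time, for $0<\varepsilon\le1/2$ (Theorem 3). We also solve the minimum sum-of-error problem in $O(n)$ time (Theorem 4).

- For unsorted input and fixed $k\ge2$, we prove an $\Omega(n\log n)$ lower bound for both problems in the algebraic computation tree model (Theorem 5). Our exact algorithms are thus optimal in that setting.

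The upper bounds are deterministic, and their constants do not depend on $k$ or $e$.

Section 2 illustrates the difficulties with small examples, and section 3 fixes notation and tools. Section 4 develops the structure of overlapping partitions. The feasibility test is given in section 5, and the optimization results and the lower bound in section 6. Section 7 discusses related work and section 8 concludes.

## 2. EXAMPLES

**Example 1: overlap helps to reach the range $e$.** Take the values $\{50,59,60,69\}$ with $k=2$ and $e=10$. The groups $\{50,60\}$ and $\{59,69\}$ have error 10. The only non-overlapping solution is a single group, with error 19. Moving 59 toward 60 and 69 toward 70 drives the ratio to 2. So no algorithm restricted to non-overlapping groups can improve the factor in [7].

**Example 2: overlap helps to share repeated values.** Take $\{1,2,3,3,4,4,5,6\}$ with $k=4$ and $e=0$. The groups $\{1,2,3,4\}$ and $\{3,4,5,6\}$ have error 3, while the best non-overlapping partition has error 5. A repeated value can count toward two groups, whereas a value that occurs once must be given to one of them.

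**Example 3: conflicts are not confined to neighboring groups.** Take $\{0,3,7,10,13,17,20\}$ with $k=2$ and $e=10$, and ask for error at most 10. Each of $\{0,10\}$, $\{3,13\}$, $\{7,17\}$, $\{10,20\}$ is a legal group and is compatible with the next one. But 0 and 20 both need the only copy of 10, and the optimum is 13.

A left-to-right algorithm must therefore know how many unrepeated values have been spent, and which ones are indispensable to earlier groups. We will show that, for a fixed error bound, it is enough to store two partial solutions and one mark per distinct value.

## 3. BACKGROUND

### 3.1 The Partition Problems

Let $D$ be a multiset of $n$ real numbers with distinct values $v_1<\dots<v_d$. An index $a\in\{1,\dots,d\}$ is *single* if $v_a$ occurs once in $D$, and *repeated* otherwise. We write $[a,b]$ for the set of integers from $a$ to $b$. Let $L(x)$ be the number of single indices in $[1,x]$, with $L(0)=0$.

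DEFINITION 3.1 ([7]). *Let $k\ge1$ be an integer and $e\ge0$ a real. The* error *of a group $G$ is $E(G)=\max G-\min G$. A partition of $D$ is $(k,e)$-*anonymous *if each group $G$ has at least $k$ distinct values and $E(G)\ge e$.*

Copies of one value may be placed in different groups. A $(k,e)$-anonymous partition exists exactly when $d\ge k$ and $v_d-v_1\ge e$, and we assume this throughout.

PROBLEM 3.1 (MINIMUM MAX-OF-ERROR). *Find a $(k,e)$-anonymous partition of $D$ that minimizes $\max_G E(G)$.*

PROBLEM 3.2 (MINIMUM SUM-OF-ERROR). *Find a $(k,e)$-anonymous partition of $D$ that minimizes $\sum_G E(G)$.*

### 3.2 Model and Tools

We use the real RAM. Arithmetic and comparisons on values take unit time, as do the usual operations on $O(\log n)$-bit words. We need two known tools.

LEMMA 3.1 (Frederickson and Johnson [4]). *Let a $d\times d$ matrix have nondecreasing rows and columns, and let each entry be computable in constant time. The entry of any given rank can be found in $O(d)$ time.*

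The second is the standard block method for range minima (see [3]), in a form that allows appends.

LEMMA 3.2. *An array can be grown by $d$ appends in $O(d)$ total time so that, at any moment, the position of a minimum of any range is found in $O(1)$ time.*

PROOF. Use blocks of $\lceil\frac12\log_2(d+1)\rceil$ entries. For each position $j$, store a bit mask of the positions $i\le j$ of its block whose entry is smaller than all entries in $[i+1,j]$. A stack maintains these masks in constant amortized time. The minimum of a range $[i,j]$ within a block is at the first set bit at or after $i$, which a table of size $O(\sqrt d)$ provides.

When a block is completed, record the minima of the last $1,2,4,\dots$ blocks, in $O(\log d)$ time. Any range consists of at most two partial blocks and a sequence of complete blocks, and the latter is the union of two recorded ranges. □

## 4. THE STRUCTURE OF OVERLAPPING PARTITIONS

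In this section and the next we fix $\lambda\ge0$. We call $\lambda$ *feasible* if some $(k,e)$-anonymous partition has all errors at most $\lambda$. For an index $a$, define

$$h(a)=\max\{b: v_b-v_a\le\lambda\},\qquad W(a)=[a,h(a)],$$
$$R(a)=\{b\in W(a): v_b-v_a\ge e\}.$$

We call $W(a)$ the *window* of $a$. The function $h$ is nondecreasing, and $R(a)$ is either empty or an interval ending at $h(a)$. Let $N(a)$ be $k$ minus the number of repeated indices in $W(a)$, or 0 if this is negative. A group of error at most $\lambda$ with least value $v_a$ needs at least $N(a)$ single indices.

### 4.1 Kernels and Covers

DEFINITION 4.1. *A* kernel *with* start *$a$ is a set $K\subseteq W(a)$ such that $a\in K$, $|K|\ge k$ and $K\cap R(a)\ne\emptyset$. Its window is $W(a)$. A* packing *is a set of kernels no two of which share a single index. A* cover *is a packing whose windows cover $[1,d]$.*

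*An integer $x\in[1,d+1]$ is* fresh *if some packing has windows that cover $[1,x-1]$ and uses no single index $\ge x$.*

The empty packing shows that 1 is fresh, and $d+1$ is fresh exactly when a cover exists. A packing may use a repeated index any number of times. The next lemma, a variant of Lemma 6.2 of [7], shows that this does no harm.

LEMMA 4.1. *The starts of an inclusion-minimal cover can be listed as $1=a_1<\dots<a_m$ so that, with $a_{m+1}=d+1$,*

$$a_{i+1}\le h(a_i)+1\quad(1\le i\le m),\qquad h(a_{i-1})+1<a_{i+1}\quad(2\le i\le m).\tag{1}$$

*Moreover, $\lambda$ is feasible if and only if $d+1$ is fresh.*

PROOF. By minimality the starts are distinct. Since the windows cover $[1,d]$ and $h$ is nondecreasing, we have $a_1=1$ and the first inequality. If the second failed for some $i$, then $W(a_i)$ would be covered by the neighboring windows, and its kernel could be dropped.

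If $\lambda$ is feasible, the index sets of the groups form a cover. Conversely, take a minimal cover. By (1), each index lies in at most two windows, so there are enough copies to give every kernel one copy of each of its values. Give each remaining copy to any kernel whose window contains its index. Every resulting group contains a kernel and lies within that kernel's window. It is therefore $(k,e)$-anonymous and has error at most $\lambda$. □

### 4.2 Runs

We describe the part of a packing between two fresh positions by its starts and one counter per start. Informally, the counter bounds the number of single indices that have been spent or passed over.

DEFINITION 4.2. *A* term *is a pair $(a,t)$ of an index and an integer with $R(a)\neq\emptyset$ and $t\le L(h(a))$. It is* full *if $t=L(h(a))$. It* blocks *an index $x$ if $x$ is single, $a<x\le h(a)$, and either the term is full or $R(a)=\{x\}$.*

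DEFINITION 4.3. *A* run *is a sequence of terms $(a_1,t_1),\dots,(a_m,t_m)$, where $m\ge1$, $a_1<\dots<a_m$ and $a_1$ is fresh, that satisfies the following.*

- *(R1) $a_{i+1}\le h(a_i)+1$ for $1\le i<m$, and $h(a_{i-1})+1<a_{i+1}$ for $1<i<m$.*
- *(R2) $t_1\ge L(a_1-1)+N(a_1)$, and $t_i\ge\max\{t_{i-1},L(a_i-1)+1\}+N(a_i)$ for $i>1$.*
- *(R3) $(a_i,t_i)$ does not block $a_{i+1}$, for $1\le i<m$.*

*Its* value *is $t_m$ and its* reach *is $h(a_m)$. The run* closes at *$x$ if*

- *$a_m<x\le h(a_m)+1$, and $h(a_{m-1})+1<x$ when $m>1$;*
- *$t_m\le L(x-1)$; and*
- *$R(a_m)$ contains a repeated index or an index smaller than $x$.*

The extra 1 in (R2) sets aside a single index in each overlap. The left group may need it to attain the range $e$.

LEMMA 4.2. *If a run closes at $x$, then $x$ is fresh.*

PROOF. Put $a_{m+1}=x$, so that the inequalities (1) hold. For $1\le i<m$, let $\Lambda_i$ be the set of single indices in $[a_{i+1}+1,h(a_i)]$, and let

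$$j_i=\min\bigl\{|\Lambda_i|,\ \max\{1,\ t_i-L(a_{i+1}-1)\}\bigr\}.$$

Let $M_i$ consist of the $j_i$ largest members of $\Lambda_i$. Put $j_0=j_m=0$ and $M_0=M_m=\emptyset$. We claim that for $1\le i\le m$,

$$L(a_i-1)+j_{i-1}+N(a_i)\ \le\ t_i\ \le\ L(a_{i+1}-1)+j_i.\tag{2}$$

The left inequality follows from (R2), because $L(a_i-1)+j_{i-1}\le\max\{t_{i-1},L(a_i-1)+1\}$ for $i>1$.

The right inequality is part of the closing condition when $i=m$. For $i<m$ it is immediate unless $j_i=|\Lambda_i|$, so suppose that this is the case. If $a_{i+1}$ is single and at most $h(a_i)$, the right side equals $L(h(a_i))-1$, and the term is not full by (R3). Otherwise the right side equals $L(h(a_i))$. This proves (2).

Now let $K_i$ consist of

- all repeated indices of $W(a_i)$,
- the single indices of $[a_i,a_{i+1}-1]$ that are not in $M_{i-1}$, and
- the members of $M_i$.

By (1), $K_i\subseteq W(a_i)$ and $M_{i-1}\subseteq[a_i+1,a_{i+1}-2]$. Hence $K_i$ contains both $a_i$ and $a_{i+1}-1$. Its number of single indices is

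$$L(a_{i+1}-1)-L(a_i-1)-j_{i-1}+j_i,$$

which is at least $N(a_i)$ by (2). So $|K_i|\ge k$.

We next check that $K_i$ meets $R(a_i)$. This is clear if $R(a_i)$ contains a repeated index. If $R(a_i)$ contains an index smaller than $a_{i+1}$, then it contains $a_{i+1}-1$, which is in $K_i$. In the remaining case, $R(a_i)$ consists of single indices $\ge a_{i+1}$, and $i<m$ by the closing condition. By (R3), $R(a_i)\ne\{a_{i+1}\}$. Thus $h(a_i)$ is single and exceeds $a_{i+1}$, so it is the largest member of $\Lambda_i$. Then $j_i\ge1$ and $h(a_i)\in M_i\subseteq K_i$.

The sets $K_i$ are therefore kernels. They use each single index of $[a_1,x-1]$ once and no other single index, and their windows cover $[a_1,x-1]$. Adding them to a packing that shows $a_1$ to be fresh shows that $x$ is fresh. □

We say that a run *admits* $x$ if $a_m<x\le h(a_m)$ and neither of its last two terms blocks $x$. For a run with one term, only that term is checked.

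LEMMA 4.3. *Let a run $\rho$ of value $t_m$ admit $x$, and let $(x,t)$ be a term with $t\ge\max\{t_m,L(x-1)+1\}+N(x)$. Form $\rho\oplus(x,t)$ as follows: delete the last term of $\rho$ if $m>1$ and $h(a_{m-1})+1\ge x$, and then append $(x,t)$. The result is a run.*

PROOF. If nothing is deleted, (R1)–(R3) are immediate. Suppose that the last term is deleted. Then $a_{m-1}<x\le h(a_{m-1})+1$, and for $m>2$ we have $h(a_{m-2})+1<a_m<x$. This gives (R1). Condition (R2) holds because $t_{m-1}\le t_m$, and (R3) holds because $\rho$ admits $x$. □

The next-to-last term of $\rho\oplus(x,t)$ is one of the last two terms of $\rho$. So its counter is at most the value of $\rho$, and its window ends at or before the reach of $\rho$.

## 5. A LINEAR-TIME FEASIBILITY TEST

### 5.1 The Sweep

The test visits the indices from left to right and *marks* positions that it has shown to be fresh. For each index $p$ it stores at most two runs with last start $p$: a *main* run $\rho_p$ and a *spare* run $\rho'_p$. The spare is used when the main run has committed the very index at which a later group must start, as in Example 3.

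For a single index $x$, define:

- $c(x)$, the least $p<x$ such that $\rho_p$ has a next-to-last term $(q,t)$ that is full and satisfies $h(q)\ge x$. If there is no such $p$, then $c(x)=x$.
- $Z(x)$, the set of $p<x$ such that one of the last two terms $(q,t)$ of $\rho_p$ has $R(q)=\{x\}$.

For a repeated index $x$, put $c(x)=x$ and $Z(x)=\emptyset$.

DEFINITION 5.1. *Each $p<c(x)$* nominates *$\rho'_p$ if $p\in Z(x)$, and $\rho_p$ otherwise. The* candidates *for $x$ are the nominated runs that exist and admit $x$.*

Let $R(a)\ne\emptyset$ and $a\le y\le d+1$. We define a number $\sigma(a,y)$ and, when $\sigma(a,y)\le L(h(a))$, a run $B(a,y)$.

- If $a$ is marked, then $\sigma(a,y)=L(a-1)+N(a)$, and $B(a,y)$ consists of the one term $(a,\sigma(a,y))$.
- Otherwise, let $\rho$ have the least value $\mu$ among the candidates for $a$ whose reach is smaller than $y$. Ties are broken arbitrarily, and $\mu=\infty$ if there is no such candidate. Then
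$$\sigma(a,y)=\max\{\mu,\ L(a-1)+1\}+N(a),\qquad B(a,y)=\rho\oplus(a,\sigma(a,y)).$$

The number $\sigma(a,y)$ is nonincreasing in $y$. If $B(a,y)$ has a next-to-last term, the window of that term ends before $y$.

**Algorithm 1** Feasibility test for the bound $\lambda$

```
mark 1
for a = 1 to d such that R(a) is not empty do
  (Step 1) if σ(a, d+1) ≤ L(h(a)) then ρ_a = B(a, d+1)
  (Step 2) if ρ_a exists and has a next-to-last term (q, t),
              and σ(a, h(q)) ≤ L(h(a)), then ρ'_a = B(a, h(q))
  (Step 3) mark every unmarked x in [a+1, h(a)+1] such that
              σ(a, x−1) ≤ L(x−1), and
              R(a) contains a repeated index or an index smaller than x
end for
accept if and only if d+1 is marked
```

An index can be marked only before its own iteration, so its status is final when it is visited.

### 5.2 Correctness

LEMMA 5.1. *Every marked position is fresh.*

PROOF. We use induction on the iterations. Each $B(a,y)$ is a run, either because $a$ is marked and hence fresh, or by Lemma 4.3. If Step 3 marks $x$, then $\sigma(a,x-1)\le L(x-1)\le L(h(a))$, so $B(a,x-1)$ is defined. This run closes at $x$, and Lemma 4.2 applies. □

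The converse is the heart of the argument. It shows that the runs the sweep discards are never needed.

LEMMA 5.2. *If $\lambda$ is feasible, then Algorithm 1 marks $d+1$.*

PROOF. Take a minimal cover $K_1,\dots,K_m$ with starts as in Lemma 4.1. For $2\le i\le m+1$, let $u_i$ be the number of single indices $\ge a_i$ in $K_{i-1}$. Put $u_1=0$, and note that $u_{m+1}=0$. Let

$$s_i=L(a_i-1)+u_i.$$

We first record four facts, for $1\le i\le m$.

- (F1) $s_i\le L(a_{i+1}-1)$.
- (F2) $s_i+N(a_i)\le s_{i+1}\le L(h(a_i))$. In particular, $s_1\le s_2\le\cdots$.
- (F3) If $i<m$, no term $(a_i,t)$ with $t\le s_{i+1}$ blocks $a_{i+1}$.
- (F4) If $u_{i+1}>0$, then $a_{i+1}\le h(a_i)$. If $u_{i+1}=0$, then $R(a_i)$ contains a repeated index or an index smaller than $a_{i+1}$.

By (1), the indices counted by $u_i$ lie in $[a_i,a_{i+1}-1]$, which gives (F1). They are not in $K_i$, so $K_i$ has at most $L(a_{i+1}-1)-s_i$ single indices below $a_{i+1}$. It has $u_{i+1}$ further ones, all in $[a_{i+1},h(a_i)]$, and at least $N(a_i)$ in total. Together with $a_{i+1}-1\le h(a_i)$, this gives (F2).

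If $a_{i+1}$ is single and at most $h(a_i)$, then it belongs to $K_{i+1}$ and not to $K_i$. Hence $s_{i+1}<L(h(a_i))$ and $R(a_i)\neq\{a_{i+1}\}$, which gives (F3). Finally, (F4) follows from $K_i\subseteq W(a_i)$ and $K_i\cap R(a_i)\ne\emptyset$.

We prove the following statement by induction for $i=1,\dots,m+1$.

> $P(i)$: Either $a_i$ is marked, or $u_i>0$ and some candidate for $a_i$ has last start $a_{i-1}$ and value at most $s_i$.

Since $u_{m+1}=0$, the lemma follows from $P(m+1)$. For $i\le m$, statement $P(i)$ and (F2) imply

$$\sigma(a_i,y)\le s_{i+1}\le L(h(a_i))\quad\text{whenever } i=1\text{ or }y>h(a_{i-1}).\tag{3}$$

In particular, $\rho_{a_i}$ exists and has value at most $s_{i+1}$.

Statement $P(1)$ holds because 1 is marked. Assume $P(1),\dots,P(i)$ with $i\le m$, and write $a=a_i$ and $x=a_{i+1}$.

**Case 1: $u_{i+1}=0$.** Here $s_{i+1}=L(x-1)$. By (1), we may take $y=x-1$ in (3), so $\sigma(a,x-1)\le L(x-1)$. By (F4), the other condition of Step 3 also holds. So $x$ is marked.

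**Case 2: $u_{i+1}>0$ and $x$ is repeated.** By (F4), $x\le h(a)$. No term blocks a repeated index, so $\rho_a$ is the required candidate.

**Case 3: $u_{i+1}>0$ and $x$ is single.** Again $x\le h(a)$. We first show that $a<c(x)$.

Suppose not. Then for some $p\le a$, the run $\rho_p$ has a full next-to-last term $(q,t)$ with $h(q)\ge x$. As $x$ is single, (F1) gives

$$t=L(h(q))\ge L(x)>L(x-1)\ge s_i.\tag{4}$$

The index $p$ is unmarked, since $\rho_p$ has more than one term. It is also repeated, since $q<p\le h(q)$ and the full term $(q,t)$ does not block $p$.

As $1<p\le a_i$, there is a $j<i$ with $a_j<p\le a_{j+1}$. We claim that $p\le h(a_j)$. Otherwise (1) gives $p=a_{j+1}=h(a_j)+1$. Then $u_{j+1}=0$ by (F4), and $P(j+1)$ says that $p$ is marked, which is false.

So $\rho_{a_j}$ is a candidate for the repeated index $p$, and its value is at most $s_{j+1}\le s_i$. The run $\rho_p$ was built from a candidate of least value. By the remark after Lemma 4.3, $t\le s_i$. This contradicts (4), and so $a<c(x)$.

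It remains to show that the run nominated by $a$ exists, admits $x$, and has value at most $s_{i+1}$.

If $a\notin Z(x)$, the nominated run is $\rho_a$, whose value is at most $s_{i+1}$. Its last term does not block $x$, by (F3). Suppose that it has a next-to-last term $(q,t)$. Then $R(q)\ne\{x\}$ because $a\notin Z(x)$. Because $a<c(x)$, this term is not full or has $h(q)<x$. Thus $\rho_a$ admits $x$.

If $a\in Z(x)$, the last term of $\rho_a$ is not responsible, by (F3). So $\rho_a$ has a next-to-last term $(q,t)$ with $R(q)=\{x\}$, and hence $h(q)=x$. By (1), we may take $y=x$ in (3). Step 2 therefore stores $\rho'_a=B(a,x)$, with value at most $s_{i+1}$. Its last term does not block $x$, by (F3), and the window of its next-to-last term ends before $x$. Thus $\rho'_a$ admits $x$.

This proves $P(i+1)$ in all cases. □

### 5.3 Running Time

THEOREM 1. *Given $v_1<\dots<v_d$ with their multiplicities, and given $k$, $e$ and $\lambda$, we can decide in $O(d)$ time and space whether $\lambda$ is feasible. If it is, a $(k,e)$-anonymous partition with all errors at most $\lambda$ can be produced in $O(n)$ further time.*

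PROOF. Algorithm 1 is correct by Lemmas 4.1, 5.1 and 5.2. We describe its implementation.

**Tables.** Linear scans compute $L$, $h$, $N$ and the endpoints of every $R(a)$. They also compute $\phi(y)$, the least $p$ with $h(p)\ge y$, where $\phi(d+1)=d+1$. A run is stored as its last term and a pointer to the preceding part. So $\oplus$ and the test for admitting an index take constant time.

When $\rho_p$ is created, we append $p$ to the lists $Z(x)$ to which it belongs, of which there are at most two. The lists are thus sorted and have total length at most $2d$. If $p$ fails the condition defining $c(x)$, it also fails that condition for all larger $x$. Hence $c$ is nondecreasing on single indices and is maintained by one advancing pointer.

**Step 3.** Keep the unmarked positions up to $h(a)+1$ on a stack, with the largest on top. If $x$ satisfies the conditions of Step 3, so does every larger position up to $h(a)+1$. It therefore suffices to test the top, mark and pop it on success, and stop at the first failure. Each position is pushed once. The whole sweep thus evaluates $\sigma$ only $O(d)$ times, and within one execution of Step 3 the argument $y$ decreases.

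**Evaluating $\sigma(a,y)$.** Only unmarked $a$ need attention. A candidate of reach smaller than $y$ must be nominated by an index in

$$I=[\phi(a),\ \min\{c(a),\phi(y)\}-1].$$

We maintain two arrays by Lemma 3.2. The entry $X[p]$ is the value of $\rho_p$, or $\infty$ if $\rho_p$ does not exist. The entry $Y[p]$ is the same, except that it is also $\infty$ if the last term of $\rho_p$ is full.

If $a$ is repeated, then $\mu$ is the minimum of $X$ on $I$.

Let $a$ be single. For $p\in I\setminus Z(a)$, the run $\rho_p$ admits $a$ exactly when it exists and its last term is not full. So $p$ contributes $Y[p]$. For $p\in I\cap Z(a)$, we inspect $\rho'_p$ directly.

At the start of iteration $a$, we compute the best candidate nominated from $[\phi(a),p]$, for every $p\in Z(a)\cap[\phi(a),c(a)-1]$. One pass through $Z(a)$ does this, with one range query per gap. An evaluation then needs the last member of $Z(a)$ in $I$, if there is one, and one more range query. Steps 1 and 2 find that member by scanning $Z(a)$, and Step 3 finds it with a pointer that only moves left. Iteration $a$ thus costs $O(1+|Z(a)|)$, plus $O(1)$ per evaluation. The total is $O(d)$.

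**Output.** With each newly marked $x$, store the run that closes at $x$. Following these runs back from $d+1$ gives a sequence of at most $d$ starts. The proof of Lemma 4.2 assigns the single indices to their kernels in $O(d)$ time.

Before listing any repeated indices, select a minimal subfamily of windows that covers $[1,d]$, by the usual greedy scan. The selected windows have total length at most $2d$. The construction in Lemma 4.1 then takes $O(n)$ time. □

## 6. OPTIMAL $(K,E)$-ANONYMOUS PARTITIONS

### 6.1 The Minimum Max-of-Error Problem

THEOREM 2. *Given $D$ in sorted order, the minimum max-of-error problem can be solved exactly in $O(n+d\log d)$ time and $O(n)$ space. For unsorted $D$, it can be solved in $O(n\log n)$ time and $O(n)$ space.*

PROOF. One scan of the sorted input finds the distinct values and their multiplicities. The optimum is a difference of two values, so it is an entry of the implicit matrix

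$$A[i,j]=v_i-v_{d+1-j},\qquad 1\le i,j\le d.$$

The rows and columns of $A$ are nondecreasing. Feasibility is monotone in $\lambda$, negative entries are infeasible, and the largest entry is feasible. We find the least feasible entry by binary search on the ranks $1,\dots,d^2$. Each of the $O(\log d)$ rounds uses one selection (Lemma 3.1) and one test (Theorem 1), and so costs $O(d)$. A final application of Theorem 1 produces the partition. Unsorted input is sorted first. □

The factor $\log d$ can be traded for a small loss in accuracy. Call an interval $[a,b]$ of indices *valid* if $b-a+1\ge k$ and $v_b-v_a\ge e$, and call $v_b-v_a$ its *width*. Let $r(b)$ be the largest $a$ for which $[a,b]$ is valid, or 0 if there is none. Let $w(a)$ be the least width of a valid interval that starts at $a$, or $\infty$ if there is none. Any interval containing a valid interval is valid. So $r$ is nondecreasing, and both tables are computed by linear scans.

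THEOREM 3. *Given $D$ in sorted order and $0<\varepsilon\le1/2$, we can find a $(k,e)$-anonymous partition whose maximum error is at most $1+\varepsilon$ times the optimum in $O(n+d\log(1/\varepsilon))$ time.*

PROOF. Let $\delta(p)$ be the least width of a valid interval containing $p$. Separating the intervals that start at or before $r(p)$ from the others gives

$$\delta(p)=\min\Bigl\{v_p-v_{r(p)},\ \min_{r(p)<a\le p}w(a)\Bigr\},$$

where the first entry is omitted if $r(p)=0$. By Lemma 3.2, $\delta=\max_p\delta(p)$ is found in $O(d)$ time.

Let $\lambda^*$ be the optimum. Every group spans a valid interval, so $\lambda^*\ge\delta$. For an upper bound, take a maximal family of pairwise disjoint valid intervals of width at most $\delta$. Make a group of all copies of the values in each member. Any other index $p$ lies in a valid interval of width at most $\delta$, and by maximality that interval meets a member. Add the copies of $v_p$ to that member's group. Each group grows by at most $\delta$ on each side, so $\lambda^*\le3\delta$.

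Now bisect the real interval from $\delta$ to $3\delta$, using Theorem 1, for $\lceil\log_2(2/\varepsilon)\rceil$ rounds. The final upper end is feasible and is at most $\lambda^*+\varepsilon\delta\le(1+\varepsilon)\lambda^*$. □

### 6.2 The Minimum Sum-of-Error Problem

This problem is much easier. It suffices to observe that the recurrence of [7] separates into a part that depends on each endpoint.

THEOREM 4. *Given $D$ in sorted order, the minimum sum-of-error problem can be solved exactly in $O(n)$ time and space.*

PROOF. As in Lemma 6.1 of [7], two groups whose ranges intersect can be merged. This preserves $(k,e)$-anonymity and does not increase the sum. So some optimal partition divides $[1,d]$ into valid intervals, each of which takes all copies of its values.

Let $f(b)$ be the least total width of such a division of $[1,b]$, with $f(0)=0$ and $f(b)=\infty$ if there is none. The interval $[a,b]$ is valid exactly when $a\le r(b)$. Hence

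$$f(b)=v_b+\min_{1\le a\le r(b)}\bigl(f(a-1)-v_a\bigr).$$

Since $r$ is nondecreasing and $r(b)\le b$, the inner minimum can be kept as a running minimum, into which each $a$ enters once. Storing the minimizers lets us recover the partition. □

### 6.3 A Lower Bound

We use the theorem of Ben-Or [2]: an algebraic computation tree that decides membership in a subset of $\mathbb R^m$ with $Q$ connected components has depth $\Omega(\log Q-m)$.

THEOREM 5. *Fix $k\ge2$, $e\ge0$ and $\gamma\ge1$, and consider either Problem 3.1 or Problem 3.2. Suppose that an algebraic computation tree takes $n$ unsorted values, where $n$ is a multiple of $k$, and returns a number between the optimum and $\gamma$ times the optimum. Then its depth is $\Omega(n\log n)$.*

PROOF. Let $n=km$ with $m\ge2$. Put $\theta=e+k-1$, $C=\gamma m\theta$ and $T=3C$. The input consists of $m$ free values $z_1,\dots,z_m$ and the fixed values $jT+i$, for $1\le j\le m$ and $0\le i\le k-2$. The fixed values alone guarantee that a $(k,e)$-anonymous partition exists. Let $S$ be the set of $z\in\mathbb R^m$ on which the tree returns at most $C$.

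Suppose that $z$ is a permutation of $(T+\theta,\dots,mT+\theta)$. Grouping $jT+\theta$ with $jT,\dots,jT+k-2$ gives $m$ legal groups of error $\theta$. Both optima are at most $m\theta$, so $z\in S$.

Conversely, let $z\in S$. Then some $(k,e)$-anonymous partition has all errors at most $C$. Only $k-1$ fixed values lie within $C$ of $jT$. So the group containing $jT$ has a free value within $C$ of $jT$. These $m$ neighborhoods are disjoint, and each therefore contains exactly one coordinate of $z$.

Thus $S$ lies in a union of $m!$ disjoint closed boxes and meets all of them. It has at least $m!$ components. Membership in $S$ takes only a constant number of steps beyond the given tree, so the depth is $\Omega(\log m!-m)=\Omega(n\log n)$. □

The same bound holds for trees that return a partition, because its cost can be evaluated in $O(n)$ further steps. The algorithms of Theorems 2 and 4, preceded by sorting, apply only additions, subtractions and comparisons to the values. They therefore match the bound in this model.

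## 7. RELATED WORK

The closest work is that of Koudas et al. [7], from which we take the privacy model and both objectives. Two structural observations also come from there: groups need not overlap for the sum, and no three groups need overlap for the maximum. Their exact dynamic program for the maximum carries the deficit of a partly built group in its state. We instead fix the error bound, which lets us reduce that state to a counter. Natwichai et al. [11] maintain optimal $(k,e)$-anonymous partitions as records are appended, and avoid the quadratic computation on part of the data.

When groups are constrained only by their size, one-dimensional problems are well understood. Stamm and Schaub [12] solve univariate microaggregation in linear time on sorted data for several costs. The $r$-gather problem of Aggarwal et al. [1] has been solved on a line by searching sorted matrices; see Nakano [10] for this approach and a faster algorithm. Hochbaum [6] studies range objectives with a prescribed number of clusters. The algorithms in [6, 10, 12] for these problems rely on optimal groups being consecutive. Examples 1 and 2 show that each of the two conditions of $(k,e)$-anonymity can destroy this property.

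Overlapping groups also occur under $\ell$-diversity, where the quasi-identifiers determine distances and the sensitive values act as colors. Ghinita et al. [5] study one-dimensional quasi-identifiers. Li, Yi and Zhang [8] give a 2-approximation in metric spaces for clusters whose points all have different colors. These problems differ from ours, in which one attribute determines both distance and diversity.

Several of our techniques are standard. The reduction from optimization to decision uses the matrix selection of Frederickson and Johnson [4], and the lower bound is a routine application of [2]. Keeping a second solution to avoid one forbidden element is a familiar device in dynamic programming. The new part is the description of overlapping partitions by runs, together with the proof that the stored runs and marks suffice.

## 8. CONCLUSION

Minimizing the maximum error of a $(k,e)$-anonymous partition requires interleaved groups, and this had appeared to force a choice between an $O(n^6)$ algorithm and a factor of 2 in accuracy. We have shown that the exact optimum takes $O(n\log n)$ time, and that the sum of errors takes linear time after sorting. For unsorted input and fixed $k\ge2$, both bounds are optimal among algebraic computation trees.

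Our lower bound does not apply to sorted input. There the feasibility test and every fixed approximation ratio above 1 take linear time, while the exact max-of-error algorithm takes $O(n+d\log d)$ time. Whether the factor $\log d$ can be removed remains open. It would also be interesting to treat objectives that weight the error of a group by its number of records.

## 9. REFERENCES

[1] G. Aggarwal, T. Feder, K. Kenthapadi, S. Khuller, R. Panigrahy, D. Thomas, and A. Zhu. Achieving Anonymity via Clustering. In *ACM Symposium on Principles of Database Systems*, 2006.

[2] M. Ben-Or. Lower Bounds for Algebraic Computation Trees. In *ACM Symposium on Theory of Computing*, 1983.

[3] M. A. Bender and M. Farach-Colton. The LCA Problem Revisited. In *Latin American Symposium on Theoretical Informatics*, 2000.

[4] G. N. Frederickson and D. B. Johnson. Generalized Selection and Ranking: Sorted Matrices. *SIAM Journal on Computing*, 13(1):14–30, 1984.

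[5] G. Ghinita, P. Karras, P. Kalnis, and N. Mamoulis. Fast Data Anonymization with Low Information Loss. In *International Conference on Very Large Data Bases*, 2007.

[6] D. S. Hochbaum. Algorithms and Complexity of Range Clustering. arXiv:1805.04984, 2018.

[7] N. Koudas, D. Srivastava, T. Yu, and Q. Zhang. Aggregate Query Answering on Anonymized Tables. Full version, whose numbering is used here. A conference version appeared in *IEEE International Conference on Data Engineering*, 2007.

[8] J. Li, K. Yi, and Q. Zhang. Clustering with Diversity. arXiv:1004.2968, 2010.

[9] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. $\ell$-Diversity: Privacy Beyond $k$-Anonymity. In *IEEE International Conference on Data Engineering*, 2006.

[10] S. Nakano. A Simple Algorithm for $r$-gather-clusterings on the Line. IPSJ SIG Technical Report.

[11] J. Natwichai, X. Li, and A. Kawtrakul. Incremental Processing and Indexing for $(k,e)$-Anonymisation. *International Journal of Information and Computer Security*, 5(3), 2013.

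[12] F. I. Stamm and M. T. Schaub. Faster Optimal Univariate Microaggregation. arXiv:2401.02381, 2024.

[13] L. Sweeney. $k$-Anonymity: A Model for Protecting Privacy. *International Journal on Uncertainty, Fuzziness and Knowledge-based Systems*, 10(5):557–570, 2002.
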